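# A short convergence proof for descentwise inexact proximal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** In practice, proximal points are computed only approximately. Fuentes, Malick and Lemaréchal studied an algorithm which accepts an approximation when it passes a descent test and a test of relative error, with a fixed tolerance below 1. For a continuously differentiable objective and proximal parameters in a compact positive interval, they proved that cluster points are stationary. For a convex objective, they also proved that the values tend to the infimum, even when the iterates are unbounded.

We give a short, self-contained proof of both results. The convex case comes down to one inequality: if the values stalled above the infimum, the squared distance to a better point, weighted by the decrease still to come, would eventually become negative. In this case the proximal parameters need only have an infinite sum.

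**Keywords** Proximal algorithm · Relative error · Minimizing sequences · Convex analysis

**Mathematics Subject Classification** 65K05 · 90C25

## 1 Introduction, context, ideas

### 1.1 Inexact proximal steps, known results

Let $f\colon\mathbb R^n\to\mathbb R$ be a continuously differentiable function, to be minimized. Its infimum $\inf f$ need be neither finite nor attained. Given parameters $t_k>0$, the proximal algorithm [Mar70, Roc76] moves from $x_k$ to a minimizer $x_{k+1}$ of $f+\|\cdot-x_k\|^2/(2t_k)$, where the norm is Euclidean. With the notation

$$f_k:=f(x_k),\qquad g_k:=\nabla f(x_k),\qquad \Delta x_k:=x_{k+1}-x_k,$$

such a step satisfies $\Delta x_k+t_kg_{k+1}=0$.

Fuentes, Malick and Lemaréchal [FML12] relax this equation. For fixed $m_1>0$ and $0<m_2<1$, their iterates satisfy at each $k$

$$\frac{m_1}{2}\,\|g_{k+1}\|\,\|\Delta x_k\|\leqslant f_k-f_{k+1},\tag{1.1}$$

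$$\|\Delta x_k+t_kg_{k+1}\|\leqslant m_2\max\{t_k\|g_{k+1}\|,\|\Delta x_k\|\}.\tag{1.2}$$

The second test is due to Solodov and Svaiter [SS99], and Humes and Silva [HS05] analyzed it as a descent condition for convex functions. Assuming

$$0<t_{\min}\leqslant t_k\leqslant t_{\max}<+\infty,\tag{1.3}$$

the paper [FML12] establishes two theorems:

- under (1.1) and (1.2), every cluster point of $(x_k)$ is stationary (its Theorem 2.5);
- under (1.2) alone, $f_k\to\inf f$ if $f$ is convex (its Theorem 2.7).

The difficulty lies in the second one. Its proof in [FML12] starts by bounding $\|\Delta x_k\|$ above and below by multiples of $\|g_{k+1}\|$, and shows that both sequences are square summable. If there is a cluster point, the first theorem applies. Otherwise, the estimate $\|x_k\|=O(\sqrt k)$ and a comparison with the harmonic series yield $\liminf\|g_k\|\,\|x_k\|=0$, and a result of Todd [Tod89, Prop. 2.2] concludes.

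Later work on the determination of functions by their slopes suggests another route; see [DLS23, Lemma 3.7] and the account given there of [TZ23, Lemma 4.2]. These lemmas recognize minimizing sequences through conditions such as $\sum\|g_{k+1}\|\,\|\Delta x_k\|<+\infty$, for sequences whose slopes become small. A criterion of this kind can be proved by extracting the iterates whose gradient is the smallest so far, bounding the path leading to them, and passing twice to the limit.

Both routes have two stages: they first obtain asymptotic information on the gradients, and then convert it into information on the values by controlling the whole trajectory. Our proof of the convex theorem needs neither stage.

### 1.2 Weighting the distance

Our model is the classical proof for exact steps [Gül91, CL93]. If $f$ is convex and $x_k=x_{k+1}+t_kg_{k+1}$, expanding a square gives, for every $z$,

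$$\|x_k-z\|^2-\|x_{k+1}-z\|^2\geqslant 2t_k\big(f_{k+1}-f(z)\big).\tag{1.4}$$

When $\sum t_k=+\infty$, the limit $\bar f$ of $(f_k)$ therefore cannot exceed $f(z)$, since a squared distance cannot become negative.

Under (1.2), inequality (1.4) fails. For example, take $f(\xi,\eta)=\xi^2/2$ on $\mathbb R^2$ and $t_k=1$. The step from $(2,\eta)$ to $(1,\eta+m_2)$ is accepted, yet for large $\eta$ it moves away from the minimizer $z=0$. The usual remedies modify the algorithm, through summable tolerances [Roc76] or an additional projection [SS99]; see [LSV26] for a recent treatment of both.

We keep the algorithm and replace the squared distance by

$$(f_k-\bar f)\,\|x_k-z\|^2.\tag{1.5}$$

A step may increase the second factor, but this increase is multiplied by $f_k-\bar f$, which tends to 0. When $f(z)<\bar f$, the decrease of the first factor eventually dominates, and the classical reasoning works again. Absorbing errors into a decreasing weight is a familiar device (see for instance [RS71]). We have not met the particular choice (1.5) in earlier work.

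### 1.3 Using the error test

Throughout the paper, we set

$$c:=1-m_2>0,\qquad s_k:=\max\{\|g_{k+1}\|,\ \|\Delta x_k\|/t_k\}.$$

We end this introduction with the only consequence of (1.2) that we need. It is essentially contained in [SS99]; related angle estimates appear in [HS05] and [FML12, Prop. 1.1].

**Proposition 1.1** *If* (1.2) *holds, then*

$$-\langle g_{k+1},\Delta x_k\rangle\geqslant c\,t_ks_k^2.\tag{1.6}$$

*Proof* Call $u$ and $v$ the two vectors $g_{k+1}$ and $-\Delta x_k/t_k$, in such an order that $\|u\|=s_k$. Divided by $t_k$, (1.2) reads $\|u-v\|\leqslant m_2s_k$. Hence

$$\langle u,v\rangle=\|u\|^2-\langle u,u-v\rangle\geqslant(1-m_2)s_k^2,$$

and it remains to multiply by $t_k$. □

Section 2 proves the two theorems. Section 3 gives some complements, on which these proofs do not depend.

## 2 Convergence analysis

Theorems 2.1 and 2.2 below contain Theorems 2.5 and 2.7 of [FML12] respectively, because (1.3) implies their assumptions on $(t_k)$. Their proofs are independent of each other. The first is the standard descent argument, shortened by (1.6).

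**Theorem 2.1 (Convergence, cluster points)** *Assume* (1.1), (1.2) *and* $t_k\geqslant t_{\min}>0$ *for all $k$. Then every cluster point $\bar x$ of $(x_k)$ satisfies $f_k\to f(\bar x)$ and $\nabla f(\bar x)=0$. If $f$ is inf-compact, such a point exists, so that $(f_k)$ tends to a stationary value; this value is the minimum of $f$ when $f$ is also convex.*

*Proof* By (1.1), the Cauchy-Schwarz inequality and (1.6),

$$f_k-f_{k+1}\geqslant\frac{m_1c}{2}\,t_ks_k^2\geqslant\frac{m_1c}{2}\,t_{\min}\|g_{k+1}\|^2.$$

Thus $(f_k)$ is nonincreasing. Having a subsequence which tends to $f(\bar x)$, it tends to $f(\bar x)$. The lefthand side above then tends to 0, so $g_k\to0$, and $\nabla f(\bar x)=0$ by continuity.

If $f$ is inf-compact, the iterates lie in the compact set $\{f\leqslant f_0\}$ and have a cluster point. Finally, a stationary point of a convex function minimizes it. □

We come to the main result.

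**Theorem 2.2 (Convergence, convex case)** *Assume that $f$ is convex, that* (1.2) *holds for all $k$, and that $\sum_k t_k=+\infty$. Then $f_k\to\inf f$.*

*Proof* The subgradient inequality at $x_{k+1}$ and (1.6) give

$$f_k-f_{k+1}\geqslant-\langle g_{k+1},\Delta x_k\rangle\geqslant c\,t_ks_k^2,\tag{2.1}$$

so $(f_k)$ is nonincreasing and has a limit $\bar f\geqslant\inf f$. Suppose that $\bar f>\inf f$. Then $\bar f$ is finite and we can choose $z$ with $\delta:=\bar f-f(z)>0$. Set

$$w_k:=f_k-\bar f\geqslant0,\qquad r_k:=\|x_k-z\|.$$

Using the subgradient inequality at $x_{k+1}$ once more, we have

$$\delta\leqslant f_{k+1}-f(z)\leqslant\langle g_{k+1},x_{k+1}-z\rangle\leqslant s_kr_{k+1}.\tag{2.2}$$

Since $\|\Delta x_k\|\leqslant t_ks_k$, we also have

$$r_k^2=\|(x_{k+1}-z)-\Delta x_k\|^2\geqslant r_{k+1}^2-2t_ks_kr_{k+1}.\tag{2.3}$$

Now $w_k\to0$, so $w_k\leqslant c\delta/4$ for all large $k$. For these $k$, apply (2.3), (2.1) and (2.2) in turn:

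$$\begin{aligned}
w_kr_k^2-w_{k+1}r_{k+1}^2&\geqslant(f_k-f_{k+1})\,r_{k+1}^2-2w_kt_ks_kr_{k+1}\\
&\geqslant t_k\,s_kr_{k+1}\,\big(c\,s_kr_{k+1}-2w_k\big)\\
&\geqslant\frac{c\,\delta^2}{2}\,t_k.
\end{aligned}\tag{2.4}$$

As $\sum t_k=+\infty$, the nonnegative sequence $(w_kr_k^2)$ tends to $-\infty$, which is absurd. □

## 3 Complements, illustrations

### 3.1 Stopping after finitely many steps

Replacing the limit $\bar f$ by the value at a given iterate turns the same computation into an estimate.

**Proposition 3.1** *Assume that $f$ is convex and that* (1.2) *holds for all $k$. For every $z\in\mathbb R^n$ and all integers $0\leqslant K<N$,*

$$f_N-f(z)\leqslant\max\left\{\frac{\|x_K-z\|^2}{2\sum_{k=K}^{N-1}t_k},\ \frac4c\,(f_K-f_N)\right\}.\tag{3.1}$$

*Proof* This time set $\delta:=f_N-f(z)$ and $w_k:=f_k-f_N$, and keep $r_k=\|x_k-z\|$. We may assume $\delta>4w_K/c$, since otherwise (3.1) holds. By (2.1), $(f_k)$ is nonincreasing. Therefore $\delta>0$ and, for $K\leqslant k<N$,

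$$\delta\leqslant f_{k+1}-f(z),\qquad 0\leqslant w_k\leqslant c\delta/4,\qquad w_k-w_{k+1}=f_k-f_{k+1}.$$

These are the only properties of $\delta$ and $w_k$ used to obtain (2.4). Summing that inequality from $K$ to $N-1$, with $w_N=0$, gives

$$\frac{c\,\delta^2}{2}\sum_{k=K}^{N-1}t_k\leqslant w_Kr_K^2\leqslant\frac{c\,\delta}{4}\,r_K^2.$$

So $\delta$ is at most the first term of the maximum. □

That first term is the bound of [Gül91] for the exact algorithm started at $x_K$. The tolerance $m_2$ enters only the second term.

### 3.2 Examining the assumptions

The proof of Theorem 2.2 involves $f$ only through the subgradient inequality, and it uses no compactness. It is therefore valid as written for a proper convex function on a real Hilbert space, provided that $f(x_0)$ is finite and that each $g_{k+1}$ in (1.2) is a subgradient of $f$ at $x_{k+1}$.

On the other hand, the conditions on $t_k$ and $m_2$ cannot be dropped. Take $f(x)=x^2/2$ on $\mathbb R$ and $x_0=1$.

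- If $T:=\sum t_k$ is finite, the exact iterates $x_{k+1}=x_k/(1+t_k)$ stay above $e^{-T}$, and $f_k$ does not tend to 0.
- If $m_2=1$ were allowed, the constant sequence $x_k=1$ would pass both (1.1) and (1.2).

## 4 Conclusions, perspectives

The convex convergence theorem of [FML12] can be proved in the same way as its counterpart for exact steps, once the squared distance is weighted by $f_k-\bar f$. The argument consists of Proposition 1.1 and the one-step inequality (2.4). It makes no distinction between bounded and unbounded iterates, extracts no subsequence, and does not need to show that the gradients become small.

The upper bound on $t_k$ has disappeared from both theorems. A rule for updating this parameter may thus increase it freely without losing these guarantees, as long as the tests are met.

Our results concern objective values and cluster points; like [FML12], we do not claim that the iterates converge. Besides, (3.1) involves the intermediate iterate $x_K$, and we have not sought the best rate in terms of the initial data alone. Other weights in (1.5) may be useful for that question.
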